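# Two-Output Distributional Fairness via Equal-Weight Barycenters: A 4/3 Gap for Three Groups and the Exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-processing for distributional parity transports the outputs of every group to a common distribution. The method of Li, Lin, Ghosh and Yang takes this distribution to be uniform on finitely many atoms, and its error on the sample is at most twice the optimum. We study how far any choice of equally weighted atoms can improve this factor when the model has two outputs and each group has $n$ individuals. For three groups, we construct an example on which every uniform distribution on $nL$ atoms, with $L=o(\sqrt n)$, has at least $4/3-o(1)$ times the optimal error. Both the constant and the exponent are sharp. For three groups, the factor $4/3+o(1)$ is attainable as $L\to\infty$, uniformly in $n$. For any fixed number of groups and any fixed $\kappa>0$, the factor $1+o(1)$ is attainable as $n\to\infty$ if $L\ge n^{1/2+\kappa}$. Thus near-optimal parity on a sample of three groups needs $n^{3/2+o(1)}$ equally weighted atoms in the worst case, although fewer than $3n$ unequally weighted atoms suffice.

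## 1 Introduction

Many decisions combine two predictions. A lender, for example, may weigh the probability of default against the probability of early repayment. To treat groups alike under every such weighting, one can post-process the pair so that its joint distribution is the same in all groups. Li et al. (2025) showed that the least costly way to do so is to transport each group to the Wasserstein barycenter.

On a finite sample, their method TAB replaces the barycenter by a distribution with one equally weighted atom per training point. Its error is within a factor 2 of the optimum (von Lindheim, 2023). The natural ways to improve it are to move the atoms and to use more of them. Equal weights also have an operational meaning. For groups of size $n$, a uniform distribution on $nL$ atoms is exactly what a post-processor can produce by rolling one fair $L$-sided die per individual.

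With one output or two groups, $L=1$ already gives the optimum. With two outputs and three groups it does not (Emami & Pass, 2024). This raises three questions: (1) how large can the loss be; (2) does any fixed $L$ remove it; (3) if not, how fast must $L$ grow? For two outputs and groups of equal size, our contributions are as follows.

- We give three groups, each a triangular grid with a few extra boundary points, on which the error is at least $4/3-o(1)$ times the optimum whenever $L=o(\sqrt n)$. This covers deterministic post-processing and every relocation of the atoms of TAB.
- We prove that, for three groups, $4/3$ is the exact limiting worst-case ratio throughout the range $1\ll L\ll\sqrt n$.
- We prove that, for any fixed number of groups and fixed $\kappa>0$, the ratio tends to 1 when $L\ge n^{1/2+\kappa}$. For three groups, the transition therefore occurs at $(\frac12+o(1))\log_2 n$ random bits per individual.

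## 2 Related work

Barycenters were used for single-output fairness by Chzhen et al. (2020) and for several outputs by Li et al. (2025). For $m$ measures with $n$ atoms each, some barycenter has at most $mn-m+1$ atoms, generally of unequal weights (Anderes et al., 2016). Borgwardt (2022) and von Lindheim (2023) give 2-approximations. The latter also shows that his bounds are nearly sharp for his algorithms. Our lower bound holds for every placement of equally weighted atoms.

The closest work is Emami & Pass (2024). Following Friesecke (2019), they gave three uniform planar measures whose quadratic multi-marginal problem has no deterministic optimizer. The largest relative loss they report in planar experiments is 4.3%, and they propose quantifying it rigorously. We show that it can approach one third, even when considerable randomization is allowed.

Several of our ideas have precedents. Simplex grids are standard in the study of integrality gaps (Călinescu et al., 2000; Vicari, 2020). Averaging over three choices of a central group gives the factor $4/3$ in metric three-dimensional assignment (Crama & Spieksma, 1992). Face potentials for planar flows appear in Hassin (1981), and Chu et al. (2020) relate squared edge lengths to the distance from a point set. Proposition 1 is a quantitative form of known phenomena for divergence-free measures. These concern their singular parts (De Philippis & Rindler, 2016), their concentration limits (Babadjian et al., 2023; Gennaioli & Rindler, 2024) and their dimension (Arroyo-Rabasa et al., 2019). Stolyarov (2023) uses heat flow for related estimates. We prove the versions that we need.

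## 3 Preliminaries

Group $s\in[m]$ has $n$ individuals with outputs $x_{s,1},\dots,x_{s,n}\in\mathbb R^2$, not necessarily distinct. Its empirical distribution is $\nu_s$.

### 3.1 Post-processing with a Finite Seed

The least mean squared change that gives every group the distribution $\nu$ is $\Psi(\nu)=\frac1m\sum_s\mathcal W_2^2(\nu_s,\nu)$. The optimal error for parity on the sample is $\mathcal U=\min_\nu\Psi(\nu)$.

**Definition 1.** Let $\mathcal U_L$ be the minimum of $\Psi$ over uniform distributions on $nL$ points, with repetitions allowed. Let $\Gamma_m(n,L)$ be the supremum of $\mathcal U_L/\mathcal U$ over all planar data with $\mathcal U>0$.

By Birkhoff's theorem, $\mathcal U_L$ is the least error of a post-processor that attains parity on the sample using a uniform seed in $[L]$. The in-sample error of TAB at exact parity is at least $\mathcal U_m$.

### 3.2 Transport Plans

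For a tuple $\omega\in[n]^m$, put
$$c(\omega)=\sum_{s<t}|x_{s,\omega_s}-x_{t,\omega_t}|^2,\qquad z_\omega=\frac1m\sum_s x_{s,\omega_s}.$$
A *plan* $\pi$ assigns nonnegative masses to tuples so that each of its $m$ marginals gives mass 1 to every index. Its cost is $c(\pi)=\sum_\omega\pi_\omega c(\omega)$. We call masses *integral* if they are multiples of $1/L$.

The least cost of a plan is $T=m^2n\,\mathcal U$ (Agueh & Carlier, 2011). By Birkhoff's theorem, the least cost of an integral plan is $T_L=m^2n\,\mathcal U_L$. Some $\nu_s$ satisfies $\Psi(\nu_s)\le2\mathcal U$ (von Lindheim, 2023, Proposition 4.3), so $T_1\le2T$. For any plan $\pi$ and any integral measure $\hat\nu$ of mass $n$, the triangle inequality gives
$$\sqrt{T_L}\le\sqrt{c(\pi)}+m\,\mathcal W_2\Big(\sum_\omega\pi_\omega\delta_{z_\omega},\hat\nu\Big).\tag{1}$$

## 4 A Lower Bound for Three Groups

Let $N=Kq+1$ for positive integers $K,q$. Consider the triangular grid
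$$\mathbb T=\{h\in\mathbb Z_{\ge0}^3:h_1+h_2+h_3=N\},$$
with distances in its plane scaled so that neighbors are at distance 1. Divide the $N-1$ non-corner points of the side $\{h_t=0\}$ into $K$ runs of $q$ consecutive points. **Group $t$ consists of $\mathbb T$ and a second copy of the first point of each run on side $t$.**

A cheap plan spreads the extra mass over the whole grid, giving weight $1/q$ to unit triangles. It costs about $\frac32KN$. We show that a plan with much coarser weights costs at least about $2KN$.

**Theorem 1.** There is an absolute constant $C$ such that, whenever $1\le L\le\sqrt n/2$,
$$\Gamma_3(n,L)\ge\frac43-\frac{C}{\sqrt{\log(\sqrt n/L)}}.$$

**Remark:** Repeating each group equally often does not change $\Psi$, so the bound also holds when $m$ is a multiple of three.

## 5 Fair Post-Processing with Equal Weights

### 5.1 Matching Upper Bounds

The next two theorems show that neither the constant nor the exponent in Theorem 1 can be increased.

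**Theorem 2.** For every $\varepsilon>0$ there is $L_0$ such that $\Gamma_3(n,L)\le\frac43+\varepsilon$ for all $n$ and all $L\ge L_0$.

**Theorem 3.** For every $m\ge3$, $\kappa>0$ and $\varepsilon>0$ there is $n_0$ such that $\Gamma_m(n,L)\le1+\varepsilon$ for all $n\ge n_0$ and all $L\ge n^{1/2+\kappa}$.

Both proofs start from an optimal plan. Where its mass is large, it can be rounded directly. Elsewhere we order the groups locally and replace tuples by chains of two-group moves, which can be rounded as network flows. For three groups, the best order loses at most one third. For Theorem 3, we show that a substantial loss must be spread over an essentially two-dimensional set. At resolution near $1/L$, this requires about $L^2$ tuples, whereas only $mn$ are present.

### 5.2 Structure of Matrix Fields with Small Divergence

Theorems 1 and 3 share an analytic tool. For a $d\times d$ matrix field $\sigma$ on $\mathbb R^d$, let $(\operatorname{div}\sigma)_j=\sum_i\partial_i\sigma_{ij}$. A subscript $\tau$ denotes heat flow, $\sigma_\tau=e^{\tau\Delta}\sigma$. A real function $g$ of matrices is *admissible* if it is concave, positively homogeneous of degree one, and nonpositive on matrices of rank at most one.

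**Proposition 1.** Let $g$ be admissible, and let $\sigma$ and $\operatorname{div}\sigma$ be bounded functions with Gaussian decay. Constants below may depend on $g$ and $d$.

(i) If $d=2$, $0<\delta\le1/2$ and $E$ has area at most $\delta R^2$, then
$$\int g(\sigma)\le C\int_{E^c}|\sigma|+C\,\frac{\|\sigma\|_1+R\|\operatorname{div}\sigma\|_1}{\sqrt{\log(1/\delta)}}.$$

(ii) Let $d\ge2$, $r>0$ and $\Lambda\ge3$. Let $\xi$ be a finitely supported positive measure of mass $\|\xi\|$, and put
$$H(a)=\int\xi_{a^2}\log\xi_{a^2},\qquad\beta=\int\big(\xi_{r^2/2}-g(\sigma)\big)_+.$$
If $\|\xi\|+\|\sigma\|_1+\Lambda r\|\operatorname{div}\sigma\|_1\le B$, then for every $\eta\in(0,1)$,
$$H(r)-H(\Lambda r)\le\big((d-2)\|\xi\|+2\beta+C\eta B\big)\log\Lambda+C_\eta B\sqrt{\log\Lambda}.$$

## 6 Conclusion and Discussion

For two outputs and three equal groups, no choice of $o(n^{3/2})$ equally weighted atoms, in a number divisible by $n$, improves the worst-case factor of TAB below $4/3-o(1)$. With $n^{3/2+\kappa}$ atoms, the factor tends to 1.

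The results have several limitations. They concern parity on the sample and relative error. In our example, $\mathcal U$ is small compared with the variance of the outputs. The upper bounds start from an exact optimal plan, so they do not give a faster algorithm. We do not determine the ratio for small fixed $L$, its limiting value below the threshold for $m\ge4$, or the width of the transition.

**Broader Impact Statement.** This work is theoretical. Randomized post-processing can give different outputs to otherwise identical individuals, a cost that our error measure does not capture.

## A Proofs

We use two standard results. The *boundary* of a flow is its vector of net inflows.

**(F1)** Every finite planar point set carries a graph, of degree bounded by an absolute constant, in which any two points are joined by a path of length at most twice their distance (Narasimhan & Smid, 2007). Repeated points are handled by joining the copies in a path.

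**(F2)** A network flow with integral boundary is the mean of a random integral flow with the same boundary, obtained by rounding each arc value up or down. This is total unimodularity (Schrijver, 1986).

Let $V=\{v\in\mathbb R^m:\sum_s v_s=0\}$. Let $\mathbf e_s$ be the projection of the basis vector $e_s$ onto $V$, so that $\sum_s\mathbf e_s=0$. Write $a\otimes v=av^\top$, and let $\mathrm U[a,b]$ be the uniform probability measure on a segment. Then
$$\operatorname{div}\big((b-a)\otimes v\ \mathrm U[a,b]\big)=v(\delta_a-\delta_b).\tag{2}$$

### A.1 Proof of Proposition 1

An admissible $g$ is Lipschitz and superadditive. Hence $g(M)\le Cs_2(M)$, where $s_2$ is the second largest singular value. Jensen's inequality gives $(g(\sigma))_\tau\le g(\sigma_\tau)$.

For a function $\gamma$ chosen below, let $\mu=|\sigma|+|\operatorname{div}\sigma|+|\gamma|$, and suppose $0<\int\mu\le1$. Put
$$\ell=\log\mu_\tau,\quad P=\sigma_\tau/\mu_\tau,\quad q=\gamma_\tau/\mu_\tau,\quad Z=|\nabla P|+|\nabla q|+|P^\top\nabla\ell|.$$
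Then $|P|,|q|\le1$. For $\tau>0$, the functions $\ell,P,q$ and their derivatives grow at most polynomially, while $\mu_\tau$ has Gaussian decay. This justifies the integrations by parts below.

We have $\frac{d}{d\tau}\int\mu_\tau q^2=-2\int\mu_\tau|\nabla q|^2$, and likewise for each entry of $P$. Also
$$P^\top\nabla\ell=(\operatorname{div}\sigma)_\tau/\mu_\tau-\operatorname{div}P,$$
where the first term has norm at most 1. Therefore
$$\int_0^1\!\!\int\mu_\tau Z^2\,dx\,d\tau\le C.\tag{3}$$
For the smooth functions $\chi$ used below, integration by parts gives
$$-\frac{d}{d\tau}\int\gamma_\tau\chi(\ell)=2\int\chi'(\ell)\,\mu_\tau\nabla q\cdot\nabla\ell+\int(\chi'+\chi'')(\ell)\,\gamma_\tau|\nabla\ell|^2.\tag{4}$$

**Part (i).** Rescale space so that $R=1$. Take $\gamma=g(\sigma)$ and normalize so that $\int\mu=1$. Since $d=2$ and $q\le Cs_2(P)$, we have $q|\nabla\ell|\le CZ$.

Put $A=\log(1/\delta)$ and
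$$\chi(\ell)=\log\frac{1+e^\ell}{1+e^{\ell-A}}\in[0,A].$$
Let $a$ and $b$ be the values of the logistic function at $\ell$ and $\ell-A$. Then $\chi'=a-b$ and $w:=\chi'+\chi''=(a-b)(2-a-b)$, so $\chi'^2\le w\le1$. The right side of (4) is thus at most $C\int\sqrt w\,\mu_\tau Z|\nabla\ell|$.

Identity (4), with $\mu$ in place of $\gamma$, shows that $\int_0^1\!\int w\mu_\tau|\nabla\ell|^2\le A$. At $\tau=1$ we have $\ell\le0$, hence $\chi(\ell)\le\log2$. Integrating (4) and using Cauchy–Schwarz with (3), we obtain
$$\int\gamma\,\chi(\log\mu)\le C\sqrt A.$$
Finally, $0\le A-\chi(\log\mu)\le\min(A,e^A/\mu)$. Hence
$$A\int\gamma\le C\sqrt A+A\int_{E^c}|\gamma|+e^A|E|.$$
Since $e^A|E|\le1$, this proves (i).

**Part (ii).** By rescaling space and mass, assume $\Lambda r=1$ and $B=1$. Take $\gamma=\xi_{r^2/2}$ and $\chi(\ell)=\ell$. The function $\ell+|x|^2/(4\tau)$ is a log-Laplace transform, so it is convex. Thus
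$$\nabla^2\ell\succeq-\frac{I}{2\tau},\qquad\int\mu_\tau|\nabla\ell|^2=-\int\mu_\tau\Delta\ell\le\frac d{2\tau}.\tag{5}$$

Let $D=\eta^2(\eta^2I+PP^\top)^{-1}$. Then $|\nabla\ell|^2\le\nabla\ell\cdot D\nabla\ell+\eta^{-2}Z^2$. Since $D\succeq0$,
$$\begin{aligned}\int\gamma_\tau\nabla\ell\cdot D\nabla\ell&=-\int\mu_\tau\operatorname{div}(qD)\cdot\nabla\ell-\int\gamma_\tau\operatorname{tr}(D\nabla^2\ell)\\&\le C_\eta\int\mu_\tau Z|\nabla\ell|+\frac1{2\tau}\int\gamma_\tau\operatorname{tr}D.\end{aligned}$$
Here $\operatorname{tr}D\le d-2+2\eta^2/(\eta^2+s_2(P)^2)$. Moreover, $\gamma_\tau$ is at most $Cs_2(P)\mu_\tau$ plus a nonnegative function of integral $\beta\le C$. Hence
$$\int\gamma_\tau\operatorname{tr}D\le(d-2)\|\xi\|+2\beta+C\eta.$$

Integrate (4) over $r^2/2\le\tau\le1-r^2/2$, where $\int d\tau/(2\tau)\le\log\Lambda+1$. By (3), (5) and Cauchy–Schwarz, all terms containing $Z$ or $\nabla q$ contribute at most $C_\eta\sqrt{\log\Lambda}$. At both endpoints,
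$$0\le\int\gamma_\tau\ell-\int\gamma_\tau\log\gamma_\tau\le\int\mu_\tau\le1.$$
This proves (ii). ∎

### A.2 Proof of Theorem 1

Put $\Theta=\sqrt n/L$. Since $\Gamma_3\ge1$, we may assume that $\Theta$ is large. Take $K=\lfloor\Theta^{1/4}\rfloor$ and the largest $N=Kq+1$ with $N+2\le\sqrt n$. Then $N\ge\sqrt n/2$. Pad the groups of Section 4 to size $n$ with copies of one common grid point. We write tuples as triples of grid points $(h^1,h^2,h^3)$.

**A cheap plan.** Give mass $1/q$ to $(p-e_1,p-e_2,p-e_3)$ for each of the $\binom N2$ positive integer vectors $p$ with sum $N+1$. These tuples cost $\frac32KN$ in total. They put mass $1/q$ on each interior point in all three marginals, and none on the corners. They put mass $1/q$ on each non-corner point of side $t$ in marginal $t$ only.

For each run on side $t$ and each $1\le l<q$, take the tuple whose $t$-th entry is the $l$-th point of the run and whose other entries are the next point. Give it mass $1-l/q$. These tuples cost at most $3N$ in total.

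Marginal $t$ now exceeds the others by exactly 1 at each extra point of group $t$, and the others are at most 1 there. Elsewhere all three agree and are at most 1. Tuples $(h,h,h)$ complete the plan at no cost. Thus
$$0<T\le\tfrac32KN+3N.\tag{6}$$

**Integral plans.** To a triple associate the operator $M=\sum_t(h^t-h^1)\otimes\mathbf e_t$ on $V$. It satisfies $M(\mathbf e_s-\mathbf e_t)=h^s-h^t$ and $\operatorname{tr}M=\sum_th^t_t-N$. Define
$$g(M)=-2\operatorname{tr}M-\sum_{s<t}\|M(\mathbf e_s-\mathbf e_t)\|_\infty.$$
Every operator of rank at most one comes from a collinear triple in the plane of $\mathbb T$. If $h^s$ is its middle point, then
$$-2\operatorname{tr}M=2\sum_t(h^s_t-h^t_t)\le2\sum_t\|h^s-h^t\|_\infty=\sum_{t<t'}\|h^t-h^{t'}\|_\infty.$$
So $g$ is admissible.

An integer vector $v\in V$ has scaled squared length $\frac12\sum_t v_t^2\ge\|v\|_\infty$. The groups share $n-K$ points, and the extra points of group $t$ have $h_t=0$. Hence every plan has $\sum_\omega\pi_\omega\operatorname{tr}M_\omega=-KN$, and
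$$2KN-c(\pi)\le\sum_\omega\pi_\omega g(M_\omega).\tag{7}$$

Suppose that $\pi$ is integral and $c(\pi)\le2KN$. At most $LKN$ tuples in its support have $M_\omega\ne0$, since each costs at least 2. Let $k$ be the uniform density on the disc of radius $K$, and set
$$\sigma=k*\sum_\omega\pi_\omega\sum_t(h^t-h^1)\otimes\mathbf e_t\ \mathrm U[h^1,h^t],\qquad\sigma^0=\sum_\omega\pi_\omega M_\omega\,k(\cdot-h^1).$$
Nonzero grid distances are at least 1, so $\|\sigma\|_1\le CKN$. By (2) and $\sum_t\mathbf e_t=0$, only the extra points contribute to the divergence, so $\|\operatorname{div}\sigma\|_1\le CK$. Translating $k$ by $a$ changes it by at most $C|a|/K$ in $L^1$. Therefore
$$\|\sigma-\sigma^0\|_1\le Cc(\pi)/K\le CN.$$

The support $E$ of $\sigma^0$ has area at most $CK^3LN\le C\Theta^{-1/4}N^2$. Superadditivity and Proposition 1(i), with $R=N$, give
$$\sum_\omega\pi_\omega g(M_\omega)\le\int g(\sigma^0)\le\int g(\sigma)+CN\le\frac{CKN}{\sqrt{\log\Theta}}.$$
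By (7), $T_L\ge2KN(1-C/\sqrt{\log\Theta})$. Together with (6), this proves the theorem. ∎

### A.3 Structure of an Optimal Plan

Assume $T>0$. From now on, $C$ depends only on $m$, and $\eta>0$ is small in terms of $m$. The constant $C_\eta$ may also depend on $\eta$.

**Potentials.** Relabel the individuals so that the diagonal costs $c_i=c(i,\dots,i)$ sum to at most $2T$. Put $y_i=z_{(i,\dots,i)}$, so that $|x_{s,i}-y_i|^2\le c_i$. Fix a basic optimal plan $\pi$, whose support has at most $mn$ tuples. Define
$$\rho_\omega^2=\sum_{s<t}|y_{\omega_s}-y_{\omega_t}|^2.$$
Then $\sum_\omega\pi_\omega\rho_\omega^2\le CT$.

Linear programming duality gives $\psi^0(i)\in\mathbb R^m$ with $\sum_s\psi^0_s(\omega_s)\le c(\omega)$ for all tuples, and with equality on the support of $\pi$. The numbers $a_i=\sum_s\psi_s^0(i)$ satisfy $a_i\le c_i$ and $\sum_i a_i=T$, so $\sum_i|a_i|\le4T$. Let $\psi(i)$ be the projection of $\psi^0(i)$ onto $V$. Define $u_i>0$ by
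$$u_i^2=c_i+|a_i|+\sum_{\omega\ni i}\pi_\omega\rho_\omega^2+T/n,\qquad u_\omega=\max_su_{\omega_s},$$
where $\omega\ni i$ means that some entry equals $i$. Both $\sum_i u_i^2$ and $\sum_\omega\pi_\omega u_\omega^2$ are at most $CT$. For every tuple,
$$|\sqrt{c(\omega)}-\rho_\omega|\le Cu_\omega,\qquad\sum_s\psi_s(\omega_s)-\rho_\omega^2\le Cu_\omega(\rho_\omega+u_\omega).\tag{8}$$
On the support of $\pi$, the second bound also holds for the absolute value.

Give $V$ the additional norm $\|v\|=\sum_{s<t}|v_s-v_t|$. For $S\subset[m]$, let $[i,j]_S$ be the tuple equal to $j$ on $S$ and to $i$ elsewhere. It has $\rho^2=|S|(m-|S|)|y_i-y_j|^2$. Applying (8) to these tuples and integrating over the superlevel sets $S$ of $v$ gives
$$|\langle v,\psi(i)-\psi(j)\rangle|\le\|v\|\big(|y_i-y_j|+C(u_i+u_j)\big)^2.\tag{9}$$

Call a tuple in the support *long* if $u_\omega\le\eta\rho_\omega$, and *short* otherwise. By the definition of $u_i$,
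$$\sum_{\text{long }\omega\ni i}\pi_\omega\le\eta^2.\tag{10}$$
Let $\bar y_\omega$ be the mean of the points $y_{\omega_s}$. The segments $[\bar y_\omega,y_{\omega_s}]$ are the *legs* of $\omega$. Put $b(x)=\min_j(|x-y_j|+u_j)$, a positive 1-Lipschitz function.

**Lemma 1.** If $\omega$ is long, each leg has length at least $\rho_\omega/C$. Every point $x$ on leg $s$ satisfies $|x-y_{\omega_s}|\le C(b(x)+\eta\rho_\omega)$.

*Proof.* Write $\rho=\rho_\omega$ and $\epsilon(x)=\rho(b(x)+\eta\rho)$. Let $j$ attain $b(x)$, and note that $b(x)\le C\rho$. For each $t$, inequality (9) with $v=\mathbf e_t$ gives
$$\psi_t(\omega_t)-\psi_t(j)\le(m-1)|y_{\omega_t}-x|^2+C\epsilon(x).\tag{11}$$
Take $x=\bar y_\omega$, sum over $t$ and use (8). This yields $\rho^2\le(1-1/m)\rho^2+C\epsilon(\bar y_\omega)$, so $b(\bar y_\omega)\ge\rho/C$. Each leg has length at least $b(\bar y_\omega)-\eta\rho$, which proves the first claim.

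Now let $x$ lie on leg $s$, and let $y'$ be the mean of the other $m-1$ points. Apply (8) to $\omega$ and to the tuple with $\omega_s$ replaced by $j$. Subtracting,
$$\psi_s(\omega_s)-\psi_s(j)\ge(m-1)\big(|y_{\omega_s}-y'|^2-|x-y'|^2\big)-C\epsilon(x).$$
Since $x$ lies between $y_{\omega_s}$ and $y'$, comparison with (11) gives $|y_{\omega_s}-x|\,|x-y'|\le C\epsilon(x)$. Finally, $|x-y'|\ge|\bar y_\omega-y'|\ge\rho/C$. ∎

**Squares.** Start with a sufficiently large square containing all $y_i$. Subdivide dyadically, stopping at a square $Q$ once $\operatorname{diam}Q\le\min_Qb$. This gives finitely many closed squares, with
$$\operatorname{diam}Q\le b\le4\operatorname{diam}Q\quad\text{on }Q.$$
Touching squares have comparable sizes, so each square has boundedly many neighbors.

An *interface* $e$ is a common boundary segment of two squares $Q,Q'$. Its squared length $w_e$ is comparable to their areas. Let $j_Q$ attain $b$ at the center of $Q$. For each $i$, choose a square $Q_i\ni y_i$. Orient each interface from $Q$ to $Q'$, and put $\nabla_e\psi=\psi(j_{Q'})-\psi(j_Q)$. By (9),
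$$|y_{j_Q}-y_{j_{Q'}}|^2+|\nabla_e\psi|\le Cw_e,\qquad|y_i-y_{j_{Q_i}}|^2+|\psi(i)-\psi(j_{Q_i})|\le Cu_i^2.\tag{12}$$

**Routes.** For $\omega$ in the support, choose a square $Q_\omega\ni\bar y_\omega$. Join it to each $Q_{\omega_s}$ by a *route*, which is a walk across interfaces through squares that meet leg $s$. For a short tuple, take a simple path.

For a long tuple, cut the leg at distance $C\eta\rho_\omega$ from $y_{\omega_s}$. By Lemma 1, this can be done so that $b\ge\eta\rho_\omega$ on the inner part. Take a simple path along the inner part, the *trunk*, followed by one along the outer part, the *tip*.

All route squares lie within $C(\rho_\omega+u_\omega)$ of $\bar y_\omega$, and tip squares lie within $C\eta\rho_\omega$ of their endpoint. The squares have disjoint interiors. Hence the routes of $\omega$ have total area at most $C(\rho_\omega^2+u_\omega^2)$, and its tips have total area at most $C\eta^2\rho_\omega^2$. Trunk squares have diameter at least $\eta\rho_\omega/4$, so there are at most $C_\eta$ of them.

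Let $\lambda_Q$ be the mass of the tuples whose routes visit $Q$. Put $\lambda_e=\min(\lambda_Q,\lambda_{Q'})$. Then
$$\sum_Q\lambda_Q|Q|+\sum_e\lambda_ew_e\le CT.\tag{13}$$

Given a family $\mathcal M$ of squares with total area $|\mathcal M|$, call a tuple *$\mathcal M$-free* if it is long and has no trunk square in $\mathcal M$. Draw a disc of radius $Cu_i/\eta$ around each $y_i$, and one of radius $C\operatorname{diam}(Q)/\eta$ around each $Q\in\mathcal M$. The bounds above give the following covering property.

**(D)** The areas of these discs sum to at most $C_\eta(T+|\mathcal M|)$. Every tuple in the support that is not $\mathcal M$-free has its route squares and $z_\omega$ inside one disc of radius at most $C(\rho_\omega+u_\omega)/\eta$.

**The stream function.** Let $F^\omega$ be the $V$-valued flow that sends $\mathbf e_s$ along route $s$, for every $s$. Put $F=\sum_\omega\pi_\omega F^\omega$. Since $\sum_s\mathbf e_s=0$ and the marginals of $\pi$ agree, $F$ is conserved at every square.

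The large square is simply connected. Hence there is a $V$-valued function $\phi$ on the vertices of the subdivision, zero on the outer boundary, with
$$F_e=\phi(e^+)-\phi(e^-).$$
Here $e^-,e^+$ are the endpoints of $e$ in counterclockwise order around $Q$. Conversely, the increments of any vertex function that is constant on the outer boundary form a conserved flow. The values of $\phi$ on $\partial Q$ have diameter at most $C\lambda_Q$.

**Cells and excess.** Fix $0<r\le1$, and partition $V$ into cubic *cells* of side $r$. Let $\mathcal M$ consist of the squares with $\lambda_Q>r$ and those on whose boundary $\phi$ meets more than one cell. Under a random shift of the cells, $Q\in\mathcal M$ has probability at most $C\lambda_Q/r$. By (13), we can fix a shift with $|\mathcal M|\le CT/r$.

From now on, *free* means $\mathcal M$-free. Consecutive trunk squares share a vertex. Thus all values of $\phi$ on the trunks of a free tuple lie in one cell, which we call its cell.

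For an ordering $o$ of the groups, define
$$X_o(\omega)=\sum_{k=1}^{m-1}k(m-k)\,|y_{\omega_{o(k)}}-y_{\omega_{o(k+1)}}|^2-\rho_\omega^2.$$
Assign to each cell an ordering that minimizes $\sum\pi_\omega X_o(\omega)$ over its free tuples. Place the positive part of this minimum as a mass at the center of the cell. This defines a measure $\xi$ on $V$, with at most $mn$ atoms and $\|\xi\|\le CT$.

### A.4 Rounding

**Lemma 2.** If $L\ge\max(\eta^{-2},1/r)$, then
$$T_L\le T+\|\xi\|+\big(C\eta+C_\eta(rL)^{-1/2}\big)T.$$

*Proof.* Write $\equiv$ for congruence modulo $1/L$. Put $\tilde\pi=(1-\eta)\pi$ and $\mathcal E=(\eta^2+C_\eta/(rL))T$. Use the graph of (F1) on the points $y_i$, and charge a flow the squared edge length per unit of mass. We first record an observation.

**(S)** Any sum $\sum_l\alpha_l(\delta_{j_l}-\delta_{i_l})$ is congruent to the boundary of a flow on this graph whose values are at most $1/L$ in absolute value and whose cost is at most
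$$4\sum_l\min(|\alpha_l|,1/L)\,|y_{i_l}-y_{j_l}|^2.$$

To see this, reduce each $\alpha_l$ toward zero modulo $1/L$, send it along a path from (F1), and reduce again on each edge.

*Step 1: each class of free tuples has an almost integral boundary.* Let $\Omega_o$ be the set of free tuples whose cell has ordering $o$. Put $F^o=\sum_{\omega\in\Omega_o}\pi_\omega F^\omega$. Let $\phi^o$ equal $\phi$ at vertices whose value lies in a cell with ordering $o$, and zero at the others. The flow
$$Y_e=F^o_e-\phi^o(e^+)+\phi^o(e^-)$$
has the same boundary as $F^o$.

Suppose that $e$ borders a square $Q$ not contained in the union of the discs of (D). Then $Q\notin\mathcal M$, and only free tuples visit it. Those that visit it along a trunk belong to the cell containing $\phi(\partial Q)$. Whether or not that cell has ordering $o$, only tips contribute to $Y_e$. The remaining interfaces have $\sum w_e\le C_\eta T/r$. Therefore
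$$\sum_e\min(|Y_e|,1/L)\,w_e\le C\mathcal E.$$

Take the inner product of $Y$ with $(1-\eta)(\mathbf e_{o(k+1)}-\mathbf e_{o(k)})$. Replace each square $Q$ by the index $j_Q$. For each $i$, add one arc from $j_{Q_i}$ to $i$ to restore the endpoints of the routes. By (12) and (S),
$$B_{o,k}=\sum_{\omega\in\Omega_o}\tilde\pi_\omega\big(\delta_{\omega_{o(k+1)}}-\delta_{\omega_{o(k)}}\big)$$
is congruent to the boundary of a flow $G$ with $|G|\le1/L$ and cost at most $C\mathcal E$.

*Step 2: replace free tuples by chains.* Fix $o$ and $k$. The arcs $\omega_{o(k)}\to\omega_{o(k+1)}$, with masses $\tilde\pi_\omega$ for $\omega\in\Omega_o$, together with $-G$, have integral boundary. At each index, insert one auxiliary arc through which all outgoing tuple arcs pass, and another for the incoming ones.

Round this flow by (F2), and let $-\hat G$ be the rounded version of $-G$. The rounded tuple arcs together with $G-\hat G$ have boundary exactly $B_{o,k}$. On each edge, $|G-\hat G|\le1/L$ and $\mathbb E|G-\hat G|\le2|G|$.

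Orient $G-\hat G$ so that its values are nonnegative. Convert every arc $i\to j$ into the tuple $[i,j]_S$ with the same mass, where $S=\{o(k+1),\dots,o(m)\}$. The rounded tuple arcs give *chain tuples*, which have integral masses. The flow $G-\hat G$ gives *repair tuples*.

For $[i,j]_S$, marginal $o(l+1)$ minus marginal $o(l)$ is $\delta_j-\delta_i$ if $l=k$, and zero otherwise. So, after all $k$ are treated, the new tuples have the same differences between marginals as $\tilde\pi$ on $\Omega_o$.

Do this for every $o$, and keep $\tilde\pi$ on the non-free tuples. All marginals now agree. By (10), the auxiliary arcs and the degree bound, the new tuples containing a given index have mass at most $C\eta^2$. The common marginal therefore lies between $1-2\eta$ and $1-\eta/2$. Fill it up with diagonal tuples to obtain a plan $\pi'$.

The filling costs at most $4\eta T$. For the new tuples, (8) gives $c\le(1+\eta)\rho^2+Cu^2/\eta$, and the last terms total at most $C\eta T$. Free tuples satisfy $\rho_\omega^2\le(1+C\eta)c(\omega)$. Hence
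$$\mathbb E\,c(\pi')\le T+\|\xi\|+C\eta T+C\mathcal E.\tag{14}$$

*Step 3: make the common distribution integral.* We modify $\sum_\omega\pi'_\omega\delta_{z_\omega}$. Leave the atoms of chain tuples in place. Move the atom of each repair tuple to $y_{\omega_1}$. The expected squared transport cost is at most $C\mathcal E$.

Assign each non-free tuple to its disc from (D). Cut each disc into $C_\eta$ pieces whose diameters are at most $\eta^2$ times its radius. Sort the tuples into bins according to the disc and the pieces containing $z_\omega$ and $y_{\omega_1}$. Let $\omega^*$ denote a fixed representative of the bin of $\omega$.

Move each atom $z_\omega$ to $z_{\omega^*}$, at total cost at most $C\eta^2T$. Round the mass of each bin down to a multiple of $1/L$, and move the remainder to $y_{\omega_1^*}$. By (D), this costs at most $C\mathcal E$.

Only the masses $\mu_i$ collected at the points $y_i$ may still be non-integral. The filling ensures $\mu_i\ge\eta/2$. Since the first marginal of $\pi'$ equals 1,
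$$\sum_i\mu_i\delta_i\equiv\sum_{\omega\text{ non-free}}\tilde\pi_\omega(\delta_{\omega_1^*}-\delta_{\omega_1}).$$
By (S), this is congruent to the boundary of a flow of cost at most $C\eta^2T$. Reversing that flow takes at most $C/L\le\eta/2$ out of each index, so it is a valid transport. The result is an integral measure whose expected squared distance from the original is at most $C\mathcal E$. The lemma follows from (1) and (14). ∎

### A.5 Proof of Theorem 2

For $m=3$, the average of $X_o(\omega)$ over all orderings is $\rho_\omega^2/3$. Hence $\|\xi\|\le(\frac13+C\eta)T$. Apply Lemma 2 with $r=1$, choosing first $\eta$ small and then $L$ large. ∎

### A.6 Proof of Theorem 3

Let $d=m-1$, and let $\|\cdot\|_{\rm op}$ be the operator norm on $(V,\|\cdot\|)$. Define
$$g(M)=m^2\big(\operatorname{tr}M-\|M\|_{\rm op}\big),\qquad M_\omega=\sum_s\mathbf e_s\otimes\psi(\omega_s).$$
The trace of an operator of rank at most one is an eigenvalue, so $g$ is admissible.

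**Lemma 3.** For any weights $\alpha_\omega\ge0$ on long tuples, some ordering $o$ satisfies
$$\sum_\omega\alpha_\omega X_o(\omega)_+\le g\Big(\sum_\omega\alpha_\omega M_\omega\Big)+C\eta\sum_\omega\alpha_\omega\rho_\omega^2.$$

*Proof.* Let $v$, with $\|v\|=1$, attain the norm of $M=\sum_\omega\alpha_\omega M_\omega$. Number the groups so that the coordinates of $Mv$ are nondecreasing, and let $o$ be this ordering. For each $\omega$, put $h_s=\langle v,\psi(\omega_s)\rangle$. By (9),
$$\theta_{st}:=|y_{\omega_s}-y_{\omega_t}|^2+C\eta\rho_\omega^2-(h_t-h_s)\ge0.$$
Write $\theta_\omega=\sum_{s<t}\theta_{st}$. We have $\|M\|_{\rm op}=\sum_\omega\alpha_\omega\sum_{s<t}(h_t-h_s)$. By (8), $\operatorname{tr}M_\omega\ge(1-C\eta)\rho_\omega^2$. Thus
$$g(M)\ge\sum_\omega\alpha_\omega\big(m^2\theta_\omega-C\eta\rho_\omega^2\big).$$
On the other hand, the identity $\sum_kk(m-k)(h_{k+1}-h_k)=\sum_{s<t}(h_t-h_s)$ gives $X_o(\omega)\le m^2\theta_\omega+C\eta\rho_\omega^2$. The right side is nonnegative, so it also bounds $X_o(\omega)_+$. ∎

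Fix a large $\Lambda$ and put $r_j=\Lambda^{-j}$. Let $J$ be the largest integer with $\Lambda^{J+1}\le n^{(1+\kappa)/2}$. Build the cells and $\xi$ with $r=r_{J+1}$. Then $rL\ge n^{\kappa/2}$. By Lemma 2, it remains to bound $\|\xi\|$, which we may assume is positive.

**A field at each scale.** For $1\le j\le J$, let $k$ be the heat kernel on $V$ at time $r_j^2/2$. Set
$$\sigma=k*\sum_{e:\lambda_e\le r_{j-1}}F_e\otimes\nabla_e\psi\ \mathrm U[\phi(e^-),\phi(e^+)].$$
By (12) and (13), $\|\sigma\|_1\le CT$.

For any test function $\zeta$, the increments of $\zeta\circ\phi$ form a conserved flow. Hence
$$\sum_e\big(\zeta(\phi(e^+))-\zeta(\phi(e^-))\big)\nabla_e\psi=0.$$
By (2), the field would therefore be divergence-free if all interfaces were included. It follows that
$$\|\operatorname{div}\sigma\|_1\le2\sum_{\lambda_e>r_{j-1}}|\nabla_e\psi|\le CT/r_{j-1}.$$

**Grouping by tuples.** Let $\mathcal M_j=\{Q:\lambda_Q>r_{j+1}\}$, and call $\mathcal M_j$-free tuples *good*. Since $\mathcal M_j\subset\mathcal M$, free tuples are good. For a free tuple, let $p_\omega$ be the center of its cell. For any other good tuple, let $p_\omega$ be the value of $\phi$ at a corner of $Q_\omega$. Put
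$$\sigma^0=\sum_{\omega\text{ good}}\pi_\omega M_\omega\,k(\cdot-p_\omega),\qquad t_j=\sum_{r_{j+2}<\lambda_e\le r_{j-1}}\lambda_ew_e.$$
By (13), $\sum_jt_j\le CT$. We claim that
$$\|\sigma-\sigma^0\|_1\le C\eta^2T+C_\eta T/\Lambda+Ct_j.\tag{15}$$
To see this, expand $F_e=\sum_\omega\pi_\omega F_e^\omega$ in $\sigma$. There are four kinds of terms.

- Tuples that are not good contribute at most $Ct_j$ on interfaces with $\lambda_e>r_{j+2}$.
- Their other interfaces lie in the discs for $\mathcal M_j$, whose total area is at most $C_\eta T/r_{j+1}$. These contribute at most $C_\eta Tr_{j+2}/r_{j+1}=C_\eta T/\Lambda$.
- Tips of good tuples contribute at most $C\eta^2T$.
- All trunk interfaces of a good tuple occur in $\sigma$, and their segments lie within $C_\eta r_{j+1}$ of $p_\omega$. Moving these segments to $p_\omega$ changes $\sigma$ by at most $C_\eta T/\Lambda$ in total. The sum of $F_e^\omega\otimes\nabla_e\psi$ along the trunks telescopes to $M_\omega+O(\eta^2\rho_\omega^2)$, by (12) and the bound on tips.

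This proves (15).

**Comparing entropies.** At each $x\in V$, apply Lemma 3 with $\alpha_\omega=\pi_\omega k(x-p_\omega)$ on the good tuples. By the definition of $\xi$, the left side is at least $(k*\xi)(x)$ for every ordering. Since $g$ is Lipschitz, (15) gives
$$\int\big(\xi_{r_j^2/2}-g(\sigma)\big)_+\le C\eta T+C_\eta T/\Lambda+Ct_j.$$
Apply Proposition 1(ii) at radius $r_j$ with $B=CT$, and sum over $j$:
$$\frac{H(r_J)-H(1)}{J\log\Lambda}\le(d-2)\|\xi\|+\Big(C\eta+\frac{C_\eta}{\sqrt{\log\Lambda}}+\frac CJ\Big)T.\tag{16}$$

Let $\xi^{(l)}$ be the masses of the atoms of $\xi$. Let $H_0(a)=\text{const}-d\log a$ be the value of $H(a)$ for a unit atom. A mixture dominates each of its terms, and $x\log x$ is convex. Therefore
$$\sum_l\xi^{(l)}\log\xi^{(l)}\le H(a)-\|\xi\|H_0(a)\le\|\xi\|\log\|\xi\|.$$
There are at most $mn$ atoms, so
$$H(r_J)-H(1)\ge\|\xi\|\big(dJ\log\Lambda-\log(mn)\big).$$
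Combining this with (16),
$$\Big(2-\frac{\log(mn)}{J\log\Lambda}\Big)\frac{\|\xi\|}{T}\le C\eta+\frac{C_\eta}{\sqrt{\log\Lambda}}+\frac CJ.$$

As $n\to\infty$, the factor on the left tends to $2\kappa/(1+\kappa)>0$. Choose $\eta$ small, then $\Lambda$ large, then $n$ large. Both $\|\xi\|/T$ and the relative error in Lemma 2 become arbitrarily small, uniformly over the data and over $L\ge n^{1/2+\kappa}$. ∎
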